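\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hyp}[2]{{}_0\mathrm{F}_1(#1;#2)}

\title{A Wronskian proof of the differential relations for the largest root
density of complex non-central Wishart matrices with identity covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the holonomic system of Vidunas and Takemura for the
density of the largest eigenvalue of an $m\times m$ complex non-central Wishart
matrix with identity covariance and $n\ge m$ degrees of freedom.
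The proof writes the density as a single determinant, and it also yields their
conjectured determinantal formula for all $n\ge m$.
\end{abstract}

\section{Introduction}

The largest root (that is, eigenvalue) of a complex non-central Wishart matrix
determines the signal-to-noise ratio of multi-antenna communication with
maximal ratio combining (Kang and Alouini \cite{KA}). Differential equations for
distributions of this kind are of interest because they can be integrated
numerically, by the holonomic gradient method (Hashiguchi et al.\ \cite{HNTT}).
Our aim is to derive the known equations for the density of the largest root
with very little computation.

Let $X$ be an $n\times m$ matrix, $n\ge m$, whose entries are independent complex
Gaussian variables of variance $1$, circularly symmetric about their means.
Let $V$ be the mean of $X$. Then $X^*X$ has the complex non-central Wishart
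distribution with $n$ degrees of freedom, identity covariance and
non-centrality matrix $V^*V$.

Kang and Alouini \cite{KA} expressed the distribution function of the largest
root of $X^*X$ by an $m\times m$ determinant, so that the density is a sum of $m$
determinants. Danufane et al.\ \cite{DOTS} applied the holonomic gradient method
to the matrix entries. Vidunas and Takemura \cite{VT} found a holonomic system
for the density, for every $m$. Their proof develops recurrences for two families
of integrals, and then treats the sum of determinants by a separate argument for
each of three kinds of operators. They also conjectured a formula for the density
as one determinant, and checked it for $m\le 3$. We know of no other proof of
their system, and of no earlier proof of the conjecture.

Our observation is that column operations turn the Kang--Alouini determinant into
a Wronskian of repeated integrals of one function. The derivative of a Wronskian
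is a single determinant. Each of the $m!$ terms of this determinant satisfies the
whole system, because of three elementary identities for the repeated integrals.

Several ingredients are taken from \cite{VT}, although none of its results is
assumed. Up to normalization, our integrals and the identity (\ref{eq:B}) occur
in \cite[\S2.4]{VT}. The decomposition (\ref{eq:decomp}) and, in effect, the
equations (\ref{eq:kill}) occur in \cite[\S3.1]{VT}, where the coefficients of
our column operations serve as kernel vectors. It is also noted in
\cite[\S2.3]{VT} that determinants of solutions of (\ref{eq:kill}) satisfy the
equations of Theorem \ref{th:ops}. The simplification comes from operating on the
columns \emph{before} differentiating. Determinants of repeated integrals are
known in random matrix theory as well: Warren \cite[(38)]{W} gave one for the
largest eigenvalue of the Gaussian unitary ensemble, and Assiotis, O'Connell and
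Warren \cite{AOW} extended his approach to other diffusions, including squared
Bessel processes.

The results are stated in \S\ref{sec:main} and \S\ref{sec:formula}.
The entire proof of the differential equations is in \S\ref{sec:aux},
\S\ref{sec:pf1} and \S\ref{sec:pf2}. The sections after these treat the rank of
the system, the conjectured formula, and small $m$.

\section{Setting and the contributions}

Throughout, $n\ge m\ge 1$ are integers, and $\partial_y$ stands for
$\partial/\partial y$. With $(b)_k=b(b+1)\cdots(b+k-1)$, we put
\[
\hyp{b}{z}=\sum_{k=0}^\infty\frac{z^k}{(b)_k\,k!},\qquad
H^k_b(x,y)=\int_0^x t^k e^{-t}\,\hyp{b}{ty}\,dt .
\]

\subsection{The distribution functions}

Our results concern the entire function
\begin{equation}\label{eq:R}
\cR_{n,m}(x,\lambda_1,\dots,\lambda_m)
=\partial_x\det\Big(H^{n-j}_{n-m+1}(x,\lambda_i)\Big)_{i,j=1}^m .
\end{equation}
Its statistical meaning is given by the theorem of Kang and Alouini \cite{KA}:
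if the eigenvalues $\lambda_1,\dots,\lambda_m$ of $V^*V$ are positive and
distinct, then the largest root of $X^*X$ has the density
\begin{equation}\label{eq:psi}
\psi_{n,m}=\frac{e^{-\lambda_1-\dots-\lambda_m}}
{\{(n-m)!\}^m\prod_{i<j}(\lambda_i-\lambda_j)}\;\cR_{n,m},\qquad x>0 .
\end{equation}
Conjugation by the front factor converts operators annihilating $\cR_{n,m}$ into
operators annihilating $\psi_{n,m}$.

\subsection{Main results}\label{sec:main}

The three theorems of this subsection are due to Vidunas and Takemura, and carry
the same numbers as in \cite{VT}. The first two make up their main result. Define
\[
\cP_a[y]=y\,\partial_y^2+(a+1)\,\partial_y-x .
\]
With $a=n-m$, let $\cT_1[y]=\cP_a[y]$ and
\[
\cT_j[y]=y\,\partial_y^3+(a+2-y)\,\partial_y^2-(x+a+j+1)\,\partial_y+x,
\qquad 2\le j\le m .
\]
We write LCLM for the least common left multiple in
$\CC(x,y)\langle\partial_y\rangle$.

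\begin{theorem}\label{th:ops}
For each $k=1,\dots,m$, the function $\cR_{n,m}$ is annihilated by
\begin{enumerate}
\item $\cT_k[\lambda_1]\cdots\cT_k[\lambda_m]$;
\item $\mathrm{LCLM}(\cT_1[\lambda_k],\dots,\cT_m[\lambda_k])$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:second}
The function $\cR_{n,m}$ is also annihilated by
\[
x\,\partial_x+\sum_{k=1}^m\Big(\lambda_k\,\partial_{\lambda_k}^2
+(n-m+1-\lambda_k)\,\partial_{\lambda_k}-n\Big)+\frac{m(m-1)}2+1 .
\]
\end{theorem}

By a holonomic system we mean a left ideal of finite codimension, called the
rank, in a ring of differential operators over a field of rational functions.
In parts (i)--(iii) below, $x$ is a generic parameter and only the
$\partial_{\lambda_i}$ are used. Part (iv) includes $\partial_x$.

\begin{theorem}\label{th:rank}
\begin{enumerate}
\item The system generated by the operators of Theorem~\ref{th:ops} is holonomic,
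of rank $2\cdot m!\cdot 3^{m-1}$.
\item Its solutions that are anti-symmetric in $\lambda_1,\dots,\lambda_m$ form a
space of dimension $2\cdot3^{m-1}$.
\item The anti-symmetric solutions without logarithms at the hyperplanes
$\lambda_i=0$ form a space of dimension $2^{m-1}$.
\item The operators over $\QQ(x,\lambda_1,\dots,\lambda_m)$ that annihilate
$\cR_{n,m}$ form a holonomic system of rank at most $3^m-1$.
\end{enumerate}
\end{theorem}

These theorems are proved in \S\ref{sec:pf1}, \S\ref{sec:pf2} and
\S\ref{sec:rank}, respectively.

\subsection{The conjectured formula}\label{sec:formula}

For an integer $N\ge2$, the following functions are introduced in \cite{VT}:
\begin{align}
G_{N,2}(x,y)&=N\,\hyp{N}{xy}+y\,\hyp{N+1}{xy}\nonumber\\
&\qquad+(x-y-N+1)\,e^y\int_y^\infty e^{-t}\,\hyp{N+1}{xt}\,dt,\label{eq:G2}\\
G_{N,j+1}(x,y)&=\big(-y\,\partial_y^2-(N-j+1)\,\partial_y+x+j\big)\,G_{N,j}(x,y),
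\quad j\ge2.\label{eq:Grec}
\end{align}
The next statement is \cite[Conjecture 2.4]{VT}. We prove it in \S\ref{sec:sol}.

\begin{theorem}\label{th:conj}
For all $n\ge m\ge1$, with $a=n-m$,
\[
\cR_{n,m}=C(x)\det\Big(\hyp{a+1}{x\lambda_i},\;G_{a+2,2}(x,\lambda_i),\;\dots,\;
G_{a+m,m}(x,\lambda_i)\Big)_{i=1}^m ,
\]
where the $i$-th row of the matrix is displayed, and
\[
C(x)=\frac{(n-m+1)\,x^{mn-\binom m2-1}\,e^{-mx}}{\prod_{k=1}^m(n-k+1)^k}.
\]
\end{theorem}

\subsection{Auxiliary integrals}\label{sec:aux}

For an integer $a\ge0$, let
\[
w_a(x,y)=\frac{x^ae^{-x}}{a!}\,\hyp{a+1}{xy}
=e^{-x}\sum_{k=0}^\infty\frac{x^{a+k}\,y^k}{(a+k)!\,k!}.
\]
Termwise differentiation gives
\begin{align}
\cP_a[y]\,w_a&=0, & (x\,\partial_x+x-y\,\partial_y)\,w_a&=a\,w_a,\label{eq:w1}\\
\partial_y w_a&=w_{a+1}, & (\partial_x+1)\,w_{a+1}&=w_a.\label{eq:w2}
\end{align}
Let $I$ denote integration in the first variable from $0$ to $x$, and put
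$u_{a,j}=I^jw_a$. We write $u_j$ when $a$ is understood. Thus $u_0=w_a$, and by
Cauchy's formula for repeated integrals,
\begin{equation}\label{eq:u}
u_j(x,y)=\int_0^x\frac{(x-t)^{j-1}}{(j-1)!}\,w_a(t,y)\,dt,\qquad j\ge1 .
\end{equation}
All these functions are entire, and $I$ commutes with $y$ and $\partial_y$.

\begin{lemma}\label{lm:u}
Let $\cL[y]=y\,\partial_y^2+(a+1-y)\,\partial_y$. For all $j\ge0$,
\begin{align}
\cP_a[y]\,u_j&=-j\,u_{j+1},\label{eq:A}\\
(1-\partial_y)\,u_{j+1}&=\partial_y u_j,\label{eq:B}\\
(x\,\partial_x+\cL[y])\,u_j&=(a+j)\,u_j.\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
The first equation in (\ref{eq:w1}) is (\ref{eq:A}) for $j=0$. It also gives
$\cP_a[y]\,w_a(t,y)=-(x-t)\,w_a(t,y)$, so that (\ref{eq:A}) for $j\ge1$ follows
from (\ref{eq:u}).

Since $w_{a+1}(0,y)=0$, integrating the second equation in (\ref{eq:w2}) gives
$\partial_yu_0+\partial_yu_1=u_1$. Applying $I^j$ we get (\ref{eq:B}).

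The sum of the two equations (\ref{eq:w1}) is (\ref{eq:C}) for $j=0$. Each
application of $I$ raises the eigenvalue by $1$, because
$x\,\partial_x(If)=xf=I(x\,\partial_xf+f)$.
\end{proof}

\begin{lemma}\label{lm:det}
With $a=n-m$ and $c=\prod_{j=1}^m\big(a!\,(j-1)!\big)$, we have
\begin{equation}\label{eq:det}
\cR_{n,m}=c\,\det\Big(u_0(x,\lambda_i),\;u_2(x,\lambda_i),\;u_3(x,\lambda_i),
\;\dots,\;u_m(x,\lambda_i)\Big)_{i=1}^m .
\end{equation}
\end{lemma}

\begin{proof}
The entries in (\ref{eq:R}) are $a!\int_0^xt^{m-j}w_a(t,\lambda_i)\,dt$.
Reverse the order of the columns, and then multiply the $j$-th column by
$(-1)^{j-1}$. Each step contributes the sign $(-1)^{\binom m2}$, and together they
replace $t^{m-j}$ by $(-t)^{j-1}$. By adding to each column multiples of the
preceding ones, we replace $(-t)^{j-1}$ by $(x-t)^{j-1}$. Hence, for every $x$,
\[
\det\Big(H^{n-j}_{a+1}(x,\lambda_i)\Big)_{i,j=1}^m
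=c\,\det\Big(u_j(x,\lambda_i)\Big)_{i,j=1}^m .
\]
Now apply $\partial_x$ column by column. As $\partial_xu_j=u_{j-1}$,
differentiating any column other than the first produces two equal columns.
The remaining term is (\ref{eq:det}).
\end{proof}

\section{Proofs and analysis}

From now on $a=n-m$. Put $v_1=u_0$, and $v_j=u_j$ for $2\le j\le m$.
By Lemma~\ref{lm:det}, $\cR_{n,m}$ is a linear combination, with constant
coefficients, of the products
\[
\Pi_\sigma=v_{\sigma(1)}(x,\lambda_1)\cdots v_{\sigma(m)}(x,\lambda_m),
\]
where $\sigma$ runs over the permutations of $1,\dots,m$. We prove
Theorems \ref{th:ops} and \ref{th:second} for each $\Pi_\sigma$ separately.

\subsection{Proof of Theorem \ref{th:ops}}\label{sec:pf1}

Multiplying out shows that
\begin{equation}\label{eq:decomp}
\cT_j[y]=(\partial_y-1)\,\cP_a[y]-j\,\partial_y,\qquad 2\le j\le m .
\end{equation}
For these $j$, equations (\ref{eq:A}) and (\ref{eq:B}) give
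$\cT_j[y]\,u_j=j\,(1-\partial_y)\,u_{j+1}-j\,\partial_yu_j=0$.
Also $\cT_1[y]\,u_0=0$. Thus
\begin{equation}\label{eq:kill}
\cT_j[y]\,v_j=0,\qquad 1\le j\le m .
\end{equation}
The operator (i) applies $\cT_k$ to every factor of $\Pi_\sigma$, and one of the
factors is $v_k$. The operator (ii) is a left multiple of
$\cT_{\sigma(k)}[\lambda_k]$, which annihilates the only factor depending on
$\lambda_k$. So both annihilate $\Pi_\sigma$. \qed

\subsection{Proof of Theorem \ref{th:second}}\label{sec:pf2}

By (\ref{eq:C}) and the product rule, $x\,\partial_x+\sum_k\cL[\lambda_k]$
multiplies $\Pi_\sigma$ by
\begin{equation}\label{eq:sum}
a+\sum_{j=2}^m(a+j)=mn-\frac{m(m-1)}2-1 .
\end{equation}
This is the assertion. \qed

\subsection{Holonomic systems}\label{sec:rank}

We turn to Theorem \ref{th:rank}. The count follows the plan of
\cite[\S3.2]{VT}. We supply proofs that the solution spaces of the $\cT_j$ are
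independent, and that their non-logarithmic parts have the required dimensions.

We use the standard fact that the rank of a holonomic system equals the dimension
of its space of holomorphic solutions near a generic point \cite[\S1.4]{SST}.
The operators are defined over $\QQ(x,\lambda_1,\dots,\lambda_m)$, and neither
ranks nor LCLMs change when the field of constants is extended. So in
(i)--(iii) we may take $x$ to be a fixed transcendental number. Let $U$ be a disc
avoiding $0$ and the singularities of the LCLM. Let $S_j$ be the solution space
of $\cT_j[y]$ on $U$. Its dimension is $2$ for $j=1$, and $3$ otherwise.

The sum $S=S_1+\dots+S_m$ is direct. Indeed, put
$\cA=(\partial_y-1)\,\cP_a[y]$, $\nu_1=0$, and $\nu_j=j$ for $j\ge2$. By
(\ref{eq:decomp}), every $Y_j\in S_j$ satisfies $\cA Y_j=\nu_jY_j'$. So the sums
$Z_k=\sum_j\nu_j^kY_j$ satisfy $Z_{k+1}'=\cA Z_k$. If $Z_0=\sum_jY_j$ vanishes,
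then all $Z_k$ are polynomials by induction. The $\nu_j$ are distinct, so all
$Y_j$ are polynomials too. But $\cT_j[y]$ preserves the degree of a non-zero
polynomial, as $x\ne0$. Hence all $Y_j$ vanish.

(i) The LCLM has solution space $S$. So the $m$ LCLM operators already generate a
holonomic system, whose solution space near any point of $U^m$ is
\[
S^{\otimes m}=\bigoplus_{j_1,\dots,j_m}S_{j_1}\otimes\dots\otimes S_{j_m}.
\]
The operator $\cT_k$ is zero on $S_k$ and injective on $\bigoplus_{j\ne k}S_j$, and
tensor products of injective maps are injective. Therefore the kernel of
$\cT_k[\lambda_1]\cdots\cT_k[\lambda_m]$ is the sum of the summands with
$k\in\{j_1,\dots,j_m\}$. Imposing this for all $k$ leaves the $m!$ summands
indexed by permutations, each of dimension $2\cdot3^{m-1}$.

(ii) Permutations of the variables act simply transitively on these summands. So
an anti-symmetric solution is determined by its component in
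$S_1\otimes\dots\otimes S_m$, and this component is arbitrary.

(iii) The only finite singularity of $\cT_j[y]$ is $y=0$. It is regular, with the
integer exponents $0,-a$ for $j=1$, and $0,1,-a$ for $j\ge2$. So a solution of
the system has no logarithms exactly when it is single-valued in each variable.
In $S_1\otimes\dots\otimes S_m$ such solutions form
$S_1^0\otimes\dots\otimes S_m^0$, where $S_j^0$ consists of the Laurent series
$\sum_rb_ry^r$ in $S_j$. Their coefficients satisfy
\begin{align*}
x\,b_r&=(r+1)(r+a+1)\,b_{r+1} && (j=1),\\
x\,b_r&=(r+1)\big[(r+1+x+a+j)\,b_{r+1}-(r+2)(r+a+2)\,b_{r+2}\big] && (j\ge2).
\end{align*}
Taking $r=-1,-2,\dots$ in turn shows that $b_r=0$ for $r<0$. The equations with
$r\ge0$ leave exactly $b_0$ free for $j=1$, and exactly $b_0,b_1$ free for
$j\ge2$. The resulting series converge because the singularity is regular. The
required dimension is thus $1\cdot2^{m-1}$.

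(iv) Let $E$ be the $\QQ(x,y)$-span of $u_0$ and $\partial_yu_0$. By
(\ref{eq:w1}), it is stable under $\partial_y$ and $\partial_x$. So is
$E'=E+\QQ(x,y)\,u_1$, since $\partial_xu_1=u_0$ and
$\partial_yu_1=u_1-\partial_yu_0$. By (\ref{eq:A}), $E'$ contains every $u_j$.
Consider the products $f_1(x,\lambda_1)\cdots f_m(x,\lambda_m)$ with all $f_i$ in
$E'$ and at least one $f_i$ in $E$. Their span over
$\QQ(x,\lambda_1,\dots,\lambda_m)$ has dimension at most $3^m-1$, and is stable
under all the differentiations. It contains $\cR_{n,m}$, because each
$\Pi_\sigma$ has a factor $u_0$. Hence the annihilator of $\cR_{n,m}$ has
codimension at most $3^m-1$. \qed

\subsection{Solutions and recurrences}\label{sec:sol}

To prove Theorem \ref{th:conj}, we show that its matrix is that of
Lemma \ref{lm:det} with rescaled columns. By analyticity we may assume that all
variables are positive.

\begin{lemma}\label{lm:G}
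For $2\le j\le N$ we have $G_{N,j}=N!\,(j-1)!\,x^{-N}e^x\,u_{N-j,j}$.
\end{lemma}

\begin{proof}
Denote the right-hand side by $g_j$, allowing $j=1$ as well. By (\ref{eq:w2}) we
have $\partial_yu_{b,j}=u_{b+1,j}$ for all $b\ge0$, so (\ref{eq:B}) reads
$u_{b,j+1}=u_{b+1,j}+u_{b+1,j+1}$. Together with (\ref{eq:A}) this gives, for
$1\le j<N$,
\[
(j-\cP_{N-j}[y])\,u_{N-j,j}=j\,(u_{N-j,j}+u_{N-j,j+1})=j\,u_{N-j-1,j+1}.
\]
Hence $g_{j+1}=(j-\cP_{N-j}[y])\,g_j$, which is the recurrence (\ref{eq:Grec}).
It remains to show that $g_2=G_{N,2}$.

Write $F=\hyp{N+1}{xy}$, and let a prime denote $\partial_y$. By (\ref{eq:B}),
$(1-\partial_y)\,u_{N-1,1}=w_N$, that is, $g_1'=g_1-F$. Since
$\hyp{N}{z}\le e^{2\sqrt z}$ for $z\ge0$, we have $e^{-y}g_1\to0$ as
$y\to+\infty$. Therefore
\[
g_1=e^y\int_y^\infty e^{-t}\,\hyp{N+1}{xt}\,dt .
\]
Using also $g_1''=g_1-F-F'$, we find
\[
g_2=(x+1)\,g_1-Ng_1'-y\,g_1''=(x-y-N+1)\,g_1+yF+(NF+yF').
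\]
Comparison of coefficients shows that $NF+yF'=N\,\hyp{N}{xy}$, so this is
(\ref{eq:G2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conj}]
Distribute the constant $c$ over the columns in (\ref{eq:det}). By
Lemma \ref{lm:G}, they become the values at $y=\lambda_i$ of
\[
a!\,u_0=x^ae^{-x}\,\hyp{a+1}{xy},\qquad
a!\,(j-1)!\,u_j=\frac{x^{a+j}e^{-x}}{(a+1)_j}\,G_{a+j,j}\quad(2\le j\le m).
\]
The powers of $x$ add up to (\ref{eq:sum}). The number $n-k+1$ is a term of
exactly $k$ of the products $(a+1)_1,\dots,(a+1)_m$, so that
\[
(n-m+1)\prod_{j=2}^m(a+1)_j=\prod_{k=1}^m(n-k+1)^k .
\]
Thus the scalar factors of the columns multiply to $C(x)$.
\end{proof}

\section{Examples for $m\le3$}

For $m=2$, formulas (\ref{eq:psi}) and (\ref{eq:det}) give
\[
\psi_{n,2}=e^{-\lambda_1-\lambda_2}\;
\frac{u_0(x,\lambda_1)\,u_2(x,\lambda_2)-u_0(x,\lambda_2)\,u_2(x,\lambda_1)}
{\lambda_1-\lambda_2}.
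\]
As a check of the sign and the constant, take $n=2$. At $y=0$ we have
\[
u_0=e^{-x},\quad \partial_yu_0=xe^{-x},\quad u_2=x-1+e^{-x},\quad
\partial_yu_2=x-2+(x+2)e^{-x}.
\]
So as $\lambda_1,\lambda_2\to0$ the density tends to
$(x^2-2x+2)e^{-x}-2e^{-2x}$, whose integral over $(0,\infty)$ is $1$.

The computations in \cite[\S4]{VT} produced, for $m=2$ and $m=3$, the further
annihilating operator
\[
(\partial_x+m)\,\partial_{\lambda_1}\cdots\partial_{\lambda_m}
-\sum_{k=1}^m\,\prod_{i\ne k}\partial_{\lambda_i}.
\]
It annihilates $\cR_{n,m}$ for all $n\ge m$. Indeed, (\ref{eq:w2}) and
(\ref{eq:B}) say that $(\partial_x+1)\,\partial_yu_j=u_j$ for every $j\ge0$, so
by the product rule the operator annihilates each $\Pi_\sigma$.

\end{document}
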